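# Size limits of physical neural networks with multivariate nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear optical system can learn nonlinear functions if the data are written into its tunable parameters. Savinson et al. [1] proved that sums of many non-interacting copies of such a system can be universal, but not how many copies a task requires. Here we bound this number for oscillating periodic targets, with the error measured in mean square on a $d$-dimensional cube. Suppose that the input enters affinely, as in amplitude modulation, and that the target frequency exceeds a fixed polynomial in $d$ and the number of harmonics per coordinate. Then the number of copies needed equals the number of Fourier modes needed, up to polynomial factors and a small change in accuracy. The lower bound allows arbitrary scatterers, unbounded weights, and any continuous detector on each copy. The upper bound is reached, with unbounded weights, by identical copies of the cavity of ref. [1] for every scatterer that connects all pixels. For a chain of ring resonators driven at a suitable polynomial frequency, the count is $4^{d+O(\sqrt d)}$. Phase modulation escapes this bound but meets a second one. For any prescribed bound $\exp(\mathrm{poly}(d))$ on weights and finesse, we give a function of polynomial frequency that two phase-encoded copies compute exactly in series, but that needs $\exp(\Omega(d/\log^2 d))$ copies in parallel. Both lower bounds also apply to the number of slots in temporal multiplexing.

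---

Structural nonlinearity lets a linear wave system act as a neural network [2–4]. The data control the scatterer, and repeated scattering makes the outgoing field a nonlinear function of all input components at once. Savinson, Norris, Mishra and Lanthaler [1] modelled such multivariate physical neural networks (mPNNs) as

$$f(\mathbf x)=\sum_{j=1}^r c_j\,\sigma_j(\mathbf a_j\circ\mathbf x+\mathbf b_j),\tag{1}$$

where $\circ$ is the element-wise product. For a common smooth $\sigma$, they showed that universality holds exactly when no partial derivative of $\sigma$ vanishes identically (see also ref. [5]). They verified this condition for a free-space cavity with almost any scatterer, and proposed reaching large $r$ by multiplexing in space or time.

The value of this strategy depends on how large $r$ must be. One might hope that a single copy replaces many neurons, because it couples all inputs and can contain a whole trainable scattering matrix. Existing analyses count parameters [2], compare architectures numerically [6], or bound the error of Fourier expansions from above [7]. Reference [7] lists rigorous depth separations for diffractive optical processors as an open problem.

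For artificial neural networks (ANNs) with one hidden layer, exponential lower bounds are known under heavy-tailed distributions [8,9], on spheres with bounded weights [10], and recently on uniform cubes [11]. The oscillating product targets of Venturi et al. [9] are the closest to ours. These results concern sums of ridge functions, each of which varies in one direction only. They do not apply to equation (1), where even one term can have its spectrum spread over all directions.

Here, we prove lower bounds for the multivariate nonlinearities that linear systems produce. Our tool is the method of shifted partial derivatives, which Kayal [12] introduced for the exact computation of polynomials (see also ref. [13]). We make it stable under a constant mean-square error, with no bound on the weights. We then show that the cavity of ref. [1] attains the resulting bound up to polynomial factors. Finally, we treat phase encoding and show that the assumption of non-interacting copies can have a nearly exponential cost.

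## Size theorem

Let $\Omega=[0,2\pi]^d$, and let $\|\cdot\|$ be the root-mean-square norm on $\Omega$. A lower bound in this norm is also one in the uniform norm. We define a *block of order $R$ with $m$ signals* as a function

$$g\!\left(\frac{P_1(\mathbf x)}{Q(\mathbf x)},\dots,\frac{P_m(\mathbf x)}{Q(\mathbf x)}\right).\tag{2}$$

Here $P_\mu$ and $Q$ are complex polynomials of degree at most $R$ in each variable separately, $Q$ has no zero on $\Omega$, and $g:\mathbb C^m\to\mathbb C$ is continuous.

Consider any linear system whose steady state solves $(\mathbf A_0+\sum_k x_k\mathbf A_k)\boldsymbol\psi=\mathbf E^{\rm in}$, with an invertible system matrix and $\operatorname{rank}\mathbf A_k\le R$ for $k\ge1$. By Cramer's rule, any continuous function of $m$ of its output fields is a block, however many internal modes it has. Examples are the coupled resonators of ref. [2] with $R$ input replications, and an ordinary neuron ($R=1$). An amplitude-modulated copy of the cavity of ref. [1] is a block with $R=2$. In temporal multiplexing, each time slot is a block with $g(u)\propto|E_0+cu|^2$.

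Our targets have the form $G(D\mathbf x)$, where $G$ is a trigonometric polynomial with frequencies in $\{-\kappa,\dots,\kappa\}^d$. Let $e_N(G)$ be the norm of what remains of $G$ after its $N$ largest Fourier terms are removed. In Supplementary Information Section S1, we prove that every sum $f$ of $r$ blocks satisfies

$$\|G(D\,\cdot)-f\|\ \ge\ (1-\eta)\,e_{qr}(G)\qquad\text{whenever } D\ge(dR\kappa/\eta)^C.\tag{3}$$

Here $0<\eta\le1/2$, $C$ is an absolute constant, and $q$ is polynomial in $d$ and $\kappa$ for fixed $m$. On these targets, a block is therefore worth at most $q$ plane waves. Training the scatterer, raising the finesse, or changing the detector cannot improve on this.

## Free-space implementation

Up to a constant factor, the encoding function of the cavity in ref. [1] is

$$\sigma(\mathbf x)=\mathbf e^{\rm T}\big(\mathbb 1-\rho\,\mathbf T(\mathbf x)\,\mathbf S\,\mathbf T(\mathbf x)\big)^{-1}\mathbf e.\tag{4}$$

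Here $\mathbf e=(1,\dots,1)^{\rm T}$, $\mathbf S$ is symmetric and unitary, and $0<|\rho|<1$ is the reflection coefficient of the mirror. The modulator is $\mathbf T=\operatorname{diag}(x_k)$ with $|x_k|\le1$ for amplitude encoding, and $\mathbf T=\operatorname{diag}(e^{ix_k})$ for phase encoding. We call $\mathbf S$ *connected* if the graph that joins pixels $k\ne l$ whenever $S_{kl}\neq0$ is connected.

In Section S2, we show that the cavity is universal if and only if $\mathbf S$ is connected. This identifies the exceptional scatterers that ref. [1] left undetermined. We also show that $O(dn)$ identical copies of any connected cavity approximate any neuron with a polynomial activation of degree $n$ arbitrarily well.

The construction uses a resonance. Near an isolated resonance, a cavity responds to a single weighted sum of its perturbations, an effect used for computing in ref. [14]. A low-finesse cavity has no sharp resonance at physical settings. It does have one at complex settings, and we reach it by extrapolating from several copies.

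For amplitude encoding, integer $D$ as in equation (3), and every connected $\mathbf S$, the infimum $E_r$ of the error over networks with $r$ copies thus obeys

$$(1-\eta)\,e_{qr}(G)\ \le\ E_r\ \le\ e_{\lfloor r/q'\rfloor}(G)+2^{-D}\|G\|,\qquad q'=O(d^2D\kappa).\tag{5}$$

## A chain of resonators

A lossless ring resonator with a 50% coupler and round-trip phase $y$ has transmission $B(e^{iy})$, up to sign. A waveguide that passes $d$ such rings has transmission $H_d$, where

$$B(z)=\frac{\sqrt2\,z-1}{\sqrt2-z},\qquad H_d(\mathbf y)=\prod_{k=1}^dB(e^{iy_k}).\tag{6}$$

Each ring has a power spectrum with exactly two bits of entropy. In Section S3, we deduce that approximating $H_d(D\mathbf x)$ to any fixed error $\varepsilon\in(0,1)$ takes $4^{d+O(\sqrt d)}$ blocks. This holds for fixed $R\ge2$ and $m$, with $D$ a sufficiently large fixed power of $d$.

## Phase encoding and coupled copies

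The chain itself is a single phase-encoded copy of the input. Phase encoding with large scale factors can therefore be exponentially more economical than amplitude encoding, and equation (3) cannot hold for it.

A second limit appears when two chains are placed in series:

$$F(\mathbf x)=H_d(D_1\mathbf x)\,H_d(D_2\mathbf x).\tag{7}$$

This device uses two copies of the input and loses no light. In Section S4, we show that a sum of non-interacting phase-encoded copies needs

$$r\ \ge\ \exp\!\Big(\frac{d}{300\,\log_2^2d}\Big)\tag{8}$$

to approximate $F$ within $1/2$, for large $d$. Each copy may have its own scatterer, mirror, detector, and arbitrary real scale factors. We require that the size and sensitivity of its response are at most $2^L$, where $L\ge d$ is chosen in advance. The frequencies $D_1$ and $D_2$ can then be taken polynomial in $L$.

## Conclusion

For affine encodings and rapidly oscillating periodic targets, we have determined the size of an mPNN up to polynomial factors. For phase encoding with bounded dynamic range, we have shown that two interacting copies can outperform nearly exponentially many separate ones. The block structure assumed in ref. [1] is thus a real restriction, and temporal multiplexing inherits it.

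Our results have limits. The required frequencies are high powers of $d$, which we have not optimized, and we make no claim about slowly varying targets. The bounds concern the sum (1), not a further nonlinearity applied after the sum. The upper bound in equation (5) relies on cancellation between large weights. We do not know whether the factor $\log^2d$ or the restriction on dynamic range can be removed from equation (8).

---

# Supplementary information

## S1. Size of physical neural networks

### S1.1. The size theorem

Throughout, $d,R,m,\kappa$ are positive integers, and we set

$$K=4(2\kappa+1)^2,\qquad q=3\binom{dK+2m}{2m}.$$

**Theorem T1.** *There is an absolute constant $C$ with the following property. Let $G(\mathbf y)=\sum_{\mathbf n\in\{-\kappa,\dots,\kappa\}^d}\hat G_{\mathbf n}e^{i\mathbf n\cdot\mathbf y}$, let $0<\eta\le1/2$, and let $D\ge(dR\kappa/\eta)^C$. Then every sum $f$ of $r$ blocks of order $R$ with $m$ signals satisfies*

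$$\|G(D\,\cdot)-f\|\ge(1-\eta)\,e_{qr}(G).$$

**Remark R1.** A plane wave is a block of order 1 with one signal. For integer $D$, the error $e_r(G)$ is therefore attained with $r$ blocks, and the theorem is sharp up to the factors $q$ and $1-\eta$.

For a smooth function $f$ and an integer $\ell\ge1$, we define the space of shifted derivatives

$$\mathcal V(f)=\operatorname{span}\big\{v\,\partial^{\boldsymbol\alpha}f:\ \boldsymbol\alpha\in\{0,\dots,K\}^d,\ v\text{ a polynomial of degree}<\ell\text{ in each }x_k\big\}.$$

Its dimension is subadditive in $f$. We first show that it is small for a block, and then that it is large for every good approximation of the target.

### S1.2. Shifted derivatives of a block

The following count adapts that of ref. [12] to rational signals and to degrees in individual variables. Its second part is needed only in Section S4.

**Lemma L1.** *Let $\ell=4RKd^2$.*

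*(a) A block $f$ of order $R$ with $m$ signals and smooth $g$ satisfies $\dim\mathcal V(f)\le q\,\ell^d$.*

*(b) Suppose that the coefficients of $P_\mu$ and $Q$ are themselves polynomials of degree at most 2 in each of $b$ exponentials $e^{iat}$. Each $a$ is real, each $t$ is one of the $x_k$ or an additional real variable, and $Q$ still has no zero. Then $\dim\mathcal V(f)\le(8dK+1)^b\,q\,\ell^d$, as a space of functions of all the variables.*

*Proof.* Part (a) is the case $b=0$. Let $\mathcal A_h$ consist of the polynomials of degree at most $2Rh$ in each $x_k$ whose coefficients are Laurent polynomials in the exponentials, with exponents in $[-2h,2h]$. Then $\mathcal A_h\mathcal A_{h'}\subset\mathcal A_{h+h'}$ and $\partial_k\mathcal A_h\subset\mathcal A_h$.

Set $\tilde Q=|Q|^2$. The real and imaginary parts of the signals have the form $u_\mu=\tilde P_\mu/\tilde Q$ for $1\le\mu\le2m$, with $\tilde P_\mu,\tilde Q\in\mathcal A_1$. We regard $g$ as a function of $\mathbf u\in\mathbb R^{2m}$.

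Every derivative of $f$ of total order $h$ is a sum of terms

$$(\partial^{\boldsymbol\gamma}g)(\mathbf u)\,A/\tilde Q^{2h},\qquad|\boldsymbol\gamma|\le h,\quad A\in\mathcal A_{2h}.$$

This follows by induction, since applying $\partial_k$ to such a term gives $\tilde Q^{-2h-2}$ times

$$(\partial^{\boldsymbol\gamma}g)(\mathbf u)\,\big(\tilde Q^2\partial_kA-2hA\tilde Q\,\partial_k\tilde Q\big)+\sum_\mu(\partial_\mu\partial^{\boldsymbol\gamma}g)(\mathbf u)\,A\,\big(\tilde Q\,\partial_k\tilde P_\mu-\tilde P_\mu\partial_k\tilde Q\big).$$

The derivatives in $\mathcal V(f)$ have $h\le dK$. We bring them to the common denominator $\tilde Q^{2dK}$, so that all numerators $A$ lie in $\mathcal A_{2dK}$. There are $\binom{dK+2m}{2m}$ choices of $\boldsymbol\gamma$. For each of them, the products $vA$ lie in a space of dimension at most

$$(8dK+1)^b(\ell+4RdK)^d=(8dK+1)^b\,\ell^d(1+1/d)^d\le3(8dK+1)^b\,\ell^d.\qquad\square$$

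### S1.3. Shifted derivatives of an approximation

A small mean-square error gives no pointwise control of derivatives. We therefore move all derivatives onto test functions, chosen so that almost nothing is lost in each coordinate.

**Proposition P1.** *There is an absolute constant $C_0$ with the following property. Let $G$ and $\eta$ be as in Theorem T1, and let $D\ge(d\ell\kappa/\eta)^{C_0}$. If $f$ is smooth on $\Omega$ and $\dim\mathcal V(f)\le N\ell^d$ for an integer $N$, then*

$$\|G(D\,\cdot)-f\|\ge(1-\eta)\,e_N(G).$$

We use two classical facts. Markov's inequality states that a polynomial $w$ of degree $n$ satisfies $\|w'\|_\infty\le(2n^2/\delta)\|w\|_\infty$ on an interval of length $\delta$. The Eckart–Young theorem states that the squared Frobenius distance from a matrix to the matrices of rank at most $s$ is the sum of its squared singular values, omitting the $s$ largest.

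*Proof.* Set $\delta=\eta/(4d)$, $\Lambda=8(\ell+K)^2/\delta$, and $\gamma=400\Lambda^2/D$. For $C_0$ large enough,

$$(2\kappa+1)\,\ell\,\gamma\le\delta.\tag{S1}$$

In particular, $D\ge2\Lambda$.

**Step 1: a frequency selector.** Let $\Pi(z)=\prod_{j=1}^{K/2}(1-z^2/j^2)$. This polynomial has degree $K$, equals 1 at the origin, and vanishes at the other integers in $[-2\kappa,2\kappa]$.

For complex $|z|\le2\kappa+1$, we have $\sum_{j>K/2}|z|^2/j^2\le1/2$. Euler's product for the sine then gives $|\Pi(z)|\le2|\sin(\pi z)/(\pi z)|\le2e^{\pi|\operatorname{Im}z|}$. By Cauchy's estimate on circles of radius 1,

$$|\Pi^{(s)}(n)|/s!\le2e^\pi<50\qquad(|n|\le2\kappa,\ s\ge0).\tag{S2}$$

**Step 2: test functions.** On $[0,\delta]$, let $\chi(t)=t^K(\delta-t)^K$. Let $v_1,\dots,v_\ell$ be a real orthonormal basis of the polynomials of degree less than $\ell$ in $L^2(\chi\,dt)$. Put $w_{jj'}=v_jv_{j'}\chi$.

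By Cauchy–Schwarz, $\int|w_{jj'}|\le1$. The degree of $w_{jj'}$ is at most $2(\ell+K)$, so each differentiation increases its supremum norm by a factor of at most $\Lambda$. Thus $|w_{jj'}|$ is at least half its maximum on an interval of length $1/(2\Lambda)$. It follows that

$$\|w_{jj'}^{(s)}\|_\infty\le4\Lambda^{s+1}\qquad(s\ge0).\tag{S3}$$

Consider the Gram matrix of the functions $v_je^{inDt}$, $|n|\le\kappa$, in $L^2(\chi\,dt)$:

$$\Gamma_{(n,j),(n',j')}=\int_0^\delta w_{jj'}\,e^{i(n-n')Dt}\,dt.$$

Its blocks with $n=n'$ are identity matrices. One integration by parts and (S3) bound every other entry by $\gamma$. Hence $\|\Gamma-\mathbb 1\|_{\rm op}\le\delta$ by (S1).

**Step 3: a matrix attached to a function.** Write $\mathcal D=(iD)^{-1}d/dt$. For smooth $u$, define

$$M(u)_{(n,j),(n',j')}=\int_0^\delta\big[v_j\,\Pi(\mathcal D-n)u\big]\;v_{j'}\chi\,e^{-in'Dt}\,dt.\tag{S4}$$

Because $w_{jj'}$ vanishes to order $K$ at both endpoints, we can integrate by parts without boundary terms:

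$$M(u)_{(n,j),(n',j')}=\int_0^\delta u\,e^{-in'Dt}\sum_{s=0}^K\frac{\Pi^{(s)}(n'-n)}{s!}(-\mathcal D)^sw_{jj'}\,dt.$$

We split $M=M_0+M_1$, where $M_0$ is the term $s=0$. Let $\nu_0$ be the probability measure $\ell^{-1}\sum_jw_{jj}\,dt$, and let $\nu_1$ be the uniform probability measure on $[0,\delta]$.

The entries of $M_0(u)$ vanish for $n\ne n'$. The others are the inner products of $uv_j$ with $v_{j'}e^{inDt}$ in $L^2(\chi\,dt)$. The bound on the Gram matrix therefore gives

$$\|M_0(u)\|_F^2\le(1+\delta)\sum_j\int|u|^2w_{jj}\,dt=(1+\delta)\,\ell\,\|u\|^2_{L^2(\nu_0)}.$$

By (S2) and (S3), the terms with $s\ge1$ sum to at most $200\Lambda\sum_{s\ge1}(\Lambda/D)^s\le\gamma$ in absolute value. Each entry of $M_1(u)$ is thus at most $\gamma\|u\|_{L^2(\nu_1)}$, and (S1) gives $\|M_1(u)\|_F\le\delta\|u\|_{L^2(\nu_1)}$.

Put $\nu=(\nu_0+\delta\nu_1)/(1+\delta)$. Concavity of the square root yields

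$$\|M(u)\|_F\le(1+\delta)^2\sqrt\ell\,\|u\|_{L^2(\nu)}.$$

Let $\mathcal M=M^{\otimes d}$ be the map that applies (S4) in each of the $d$ variables. Norms of operators between Hilbert spaces multiply under tensor products, so

$$\|\mathcal M(u)\|_F\le(1+\delta)^{2d}\,\ell^{d/2}\,\|u\|_{L^2(\nu^{\otimes d})}.\tag{S5}$$

**Step 4: comparing ranks.** Fix $\mathbf y\in[0,2\pi-\delta]^d$. Put $f_{\mathbf y}(\mathbf t)=f(\mathbf y+\mathbf t)$ and $G_{\mathbf y}(\mathbf t)=G(D(\mathbf y+\mathbf t))$.

By (S4), all rows of $\mathcal M(f_{\mathbf y})$ are images of elements of $\mathcal V(f)$ under one linear map. Hence $\operatorname{rank}\mathcal M(f_{\mathbf y})\le N\ell^d$.

For $|n|,|n''|\le\kappa$, the operator $\Pi(\mathcal D-n)$ fixes $e^{in''Dt}$ if $n''=n$ and annihilates it otherwise. Hence $\mathcal M(G_{\mathbf y})=\Delta\,\Gamma^{\otimes d}$, where $\Delta$ is diagonal and contains each number $\hat G_{\mathbf n}e^{iD\mathbf n\cdot\mathbf y}$ exactly $\ell^d$ times. By Eckart–Young,

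$$\|\mathcal M(G_{\mathbf y}-f_{\mathbf y})\|_F\ge(1-\delta)^d\,\big\|\Delta-\mathcal M(f_{\mathbf y})(\Gamma^{\otimes d})^{-1}\big\|_F\ge(1-\delta)^d\,\ell^{d/2}\,e_N(G).$$

Together with (S5), this gives $\|G_{\mathbf y}-f_{\mathbf y}\|_{L^2(\nu^{\otimes d})}\ge(1-\delta)^{3d}e_N(G)$.

We square this inequality and average it uniformly over $\mathbf y$. The left side becomes at most $(1-\delta/2\pi)^{-d}\|G(D\,\cdot)-f\|^2$. Therefore

$$\|G(D\,\cdot)-f\|\ge(1-\delta)^{4d}e_N(G)\ge(1-\eta)\,e_N(G).\qquad\square$$

### S1.4. Proof of Theorem T1

The signals of a block have compact range. We can therefore approximate each $g$ uniformly by smooth functions, and it suffices to treat smooth $g$. With $\ell=4RKd^2$, Lemma L1(a) and subadditivity give $\dim\mathcal V(f)\le qr\,\ell^d$. Since $\ell$ is polynomial in $d$, $R$ and $\kappa$, Proposition P1 applies with $N=qr$ when $C$ is large enough. $\square$

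## S2. Size of the free-space optical system

### S2.1. Connected scatterers

**Theorem T2.** *Let $d\ge2$, and let $\sigma$ be given by equation (4), with amplitude or phase encoding. Consider networks (1) with $\sigma_j=\sigma$, real $\mathbf a_j,\mathbf b_j$, and unrestricted complex $c_j$.*

*(a) Suppose that $\mathbf S$ is connected. For every $\boldsymbol\omega\in\mathbb R^d$ and every polynomial $p$ of degree at most $n$, the function $p(\boldsymbol\omega\cdot\mathbf x)$ is a uniform limit on $\Omega$ of networks with $r=(4d+3)(n+1)$ copies.*

*(b) The networks are universal if and only if $\mathbf S$ is connected.*

Write $\mathbf Z=\operatorname{diag}(\mathbf z)$ and $\mathbf A(\mathbf z)=\mathbb 1-\rho\mathbf Z\mathbf S\mathbf Z$. Then $\sigma=P/Q$, with $Q=\det\mathbf A$ and $P=\mathbf e^{\rm T}\operatorname{adj}(\mathbf A)\,\mathbf e$. Both polynomials have degree at most 2 in each $z_k$. We first find a complex resonance that involves every pixel and is visible at the output.

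**Lemma L2.** *If $\mathbf S$ is connected, there is a point $\mathbf z^*\in\mathbb C^d$ with all $z_k^*\notin\{0,\pm1\}$, at which $Q=0$, $P\ne0$, and $\partial Q/\partial z_k\ne0$ for every $k$.*

*Proof.* Consider the polynomial

$$\Theta(\boldsymbol\phi)=\sum_{\mathcal T}\prod_{\{k,l\}\in\mathcal T}S_{kl}\phi_k\phi_l,$$

where $\mathcal T$ runs over the spanning trees of the graph of $\mathbf S$. Give the edge $\{k,l\}$ the cost $2^k+2^l$. These costs are distinct, so the cheapest spanning tree is unique. The cost of a tree depends only on its vertex degrees, so no other tree contributes the same monomial. Hence $\Theta\not\equiv0$.

Every pixel has a neighbour. We can therefore choose $\boldsymbol\phi$ so that $\Theta(\boldsymbol\phi)$ and all of $\phi_k$, $(\mathbf S\boldsymbol\phi)_k$ and $\phi_k-\rho(\mathbf S\boldsymbol\phi)_k$ are nonzero. Define

$$(z_k^*)^2=\frac{\phi_k}{\rho(\mathbf S\boldsymbol\phi)_k},\qquad\psi_k=\frac{\phi_k}{z_k^*}.$$

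Changing the sign of $z_1^*$ if necessary, we may assume that $\mathbf e^{\rm T}\boldsymbol\psi\ne0$.

The matrix $\operatorname{diag}(\boldsymbol\psi)\,\mathbf A(\mathbf z^*)\operatorname{diag}(\boldsymbol\psi)$ has off-diagonal entries $-\rho S_{kl}\phi_k\phi_l$ and row sums $\psi_k^2-\rho\phi_k(\mathbf S\boldsymbol\phi)_k=0$. It is thus a weighted graph Laplacian. By the matrix-tree theorem, all its cofactors equal $\rho^{d-1}\Theta(\boldsymbol\phi)\ne0$. At $\mathbf z^*$, it follows that $\mathbf A\boldsymbol\psi=0$ and $\operatorname{adj}\mathbf A=c\,\boldsymbol\psi\boldsymbol\psi^{\rm T}$ with $c\ne0$.

Consequently, $Q=0$ and $P=c(\mathbf e^{\rm T}\boldsymbol\psi)^2\ne0$. Finally, Jacobi's formula gives

$$z_k\frac{\partial Q}{\partial z_k}=-2c\,\psi_k\,(\rho\mathbf Z\mathbf S\mathbf Z\boldsymbol\psi)_k=-2c\,\psi_k^2\ne0.\qquad\square$$

### S2.2. Proof of Theorem T2

**Coordinates.** For amplitude encoding, put $w_k=x_k=z_k$. For phase encoding, put $w_k=\tan(x_k/2)$, so that $z_k=(1+iw_k)/(1-iw_k)$, and multiply $P$ and $Q$ by $\prod_k(1-iw_k)^2$.

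In both cases, $\sigma=P(\mathbf w)/Q(\mathbf w)$ with polynomials of total degree at most $2d$, and $Q(\mathbf 0)\ne0$. The derivative $\partial_{x_k}$ acts as $\partial_{w_k}$ or as $\frac12(1+w_k^2)\partial_{w_k}$, so it raises degrees by at most one. Lemma L2 supplies a finite point $\mathbf w^*$ at which $Q=0$, $P\ne0$, and all $\partial_{x_k}Q\ne0$.

Let $X=\sum_kv_k\partial_{x_k}$. Then $X^h\sigma=N_h/Q^{h+1}$, where

$$N_0=P,\qquad N_{h+1}=Q\,XN_h-(h+1)N_h\,XQ.$$

By induction, $N_h$ has degree at most $(h+1)(2d+1)$ in $\mathbf w$ and at most $h$ in $\mathbf v$. At $\mathbf w^*$, we have $N_h=(-1)^hh!\,P\,(XQ)^h$.

**Extrapolation.** Set $a_k^*=\omega_k/\partial_{x_k}Q(\mathbf w^*)$, and define

$$\mathbf w(\tau)=\tau\operatorname{Im}\mathbf w^*-\tau^2\operatorname{Re}\mathbf w^*,\qquad\mathbf a(\tau)=\operatorname{Re}\mathbf a^*+\tau\operatorname{Im}\mathbf a^*.$$

These curves are real for real $\tau$, and they pass through $\mathbf w^*$ and $\mathbf a^*$ at $\tau=i$.

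Choose distinct real nodes $\tau_1,\dots,\tau_r$ so close to zero that $Q(\mathbf w(\tau_s))\ne0$ and $|w_k(\tau_s)|<1$. Let $\mathbf b_s$ be the real bias with coordinates $\mathbf w(\tau_s)$. Lagrange interpolation gives weights $\lambda_s$ such that $\sum_s\lambda_sU(\tau_s)=U(i)$ for every polynomial $U$ of degree less than $r$. For $0\le j\le n$, consider the network

$$f_{j,\epsilon}(\mathbf x)=\sum_{s=1}^r\lambda_s\,Q(\mathbf w(\tau_s))^{j+1}\,\sigma\big(\epsilon\,\mathbf a(\tau_s)\circ\mathbf x+\mathbf b_s\big).$$

For $h\le j$, the coefficient of $\epsilon^h$ is $\sum_s\lambda_sU_h(\tau_s)$. Here $U_h(\tau)$ is $Q^{j-h}N_h/h!$, evaluated at $\mathbf w(\tau)$ and $\mathbf v=\mathbf a(\tau)\circ\mathbf x$. Its degree in $\tau$ is at most $2(j+1)(2d+1)+j<r$, so the coefficient equals $U_h(i)$. This vanishes for $h<j$, because $Q(\mathbf w^*)=0$. Hence, uniformly on $\Omega$,

$$f_{j,\epsilon}(\mathbf x)=(-\epsilon)^jP(\mathbf w^*)\,(\boldsymbol\omega\cdot\mathbf x)^j+O(\epsilon^{j+1}).$$

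All the networks $f_{j,\epsilon}$ use the same $r$ copies. We divide each by $(-\epsilon)^jP(\mathbf w^*)$, combine them with the coefficients of $p$, and let $\epsilon\to0$. This proves (a).

The powers $(\boldsymbol\omega\cdot\mathbf x)^j$ span all polynomials, so (a) implies universality. If $\mathbf S$ is not connected, then $\sigma$ is a sum of functions of disjoint sets of variables. Every network then has the same property, and so does every uniform limit of networks. This proves (b). $\square$

### S2.3. Proof of equation (5)

The lower bound is Theorem T1 with $R=2$ and $m=1$.

For the upper bound, we use the following estimate. For real $y$, the Taylor polynomial of $e^{iy}$ of degree $n$ has error at most

$$\frac{|y|^{n+1}}{(n+1)!}\le2^{-n}\qquad\text{if } n\ge2e|y|.\tag{S6}$$

Keep the $N$ largest Fourier terms of $G$, which costs $e_N(G)$ for integer $D$. On $\Omega$ we have $|D\,\mathbf n\cdot\mathbf x|\le2\pi dD\kappa$. We replace each retained wave by its Taylor polynomial of degree $n=35dD\kappa$. By (S6) and Cauchy–Schwarz, this costs at most $2^{-n}(2\kappa+1)^{d/2}\|G\|\le2^{-D}\|G\|$. Theorem T2(a) approximates each of these polynomials with $q'=(4d+3)(n+1)$ copies. $\square$

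## S3. The chain of ring resonators

**Theorem T3.** *There is an absolute constant $C_1$ with the following property. Fix $\varepsilon\in(0,1)$ and $m$. Let $R\ge2$, and let $D$ be an integer with $(dR)^{C_1}\le D\le2^{\sqrt d}$. The least number of blocks of order $R$ with $m$ signals whose sum is within $\varepsilon$ of $H_d(D\,\cdot)$ is $4^{d+O(\sqrt d)}$. The same holds for amplitude-encoded copies of the cavity (4) with any fixed connected $\mathbf S$. The implied constant depends only on $\varepsilon$ and $m$.*

**Remark R2.** A relation between $D$ and $R$ is necessary. Replacing each $e^{iDx_k}$ by a Taylor polynomial shows that one block of order $O(D+\log(d/\varepsilon))$ suffices.

Let $\tilde H_d$ be the part of $H_d$ with frequencies at most $\kappa=\lceil3\log_2d\rceil$ in each coordinate.

**Lemma L3.** *We have $\|H_d\|=1$ and $\|H_d-\tilde H_d\|\le1/d$. For every $s>0$,*

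$$e_N(H_d)^2\ge1-\frac2{s^2}-N\,2^{-2d+s\sqrt d},$$

*and $e_N(H_d)^2\le2/s^2$ whenever $N\ge2^{2d+s\sqrt d}$.*

*Proof.* The expansion $B(z)=\sum_{n\ge0}\beta_nz^n$ has $|\beta_n|^2=2^{-n-1}$. This is a probability distribution with mean 1 and variance 2. The truncation removes a total power of at most $d\,2^{-\kappa-1}\le d^{-2}$.

The frequency $\mathbf n\in\mathbb N_0^d$ carries the power $2^{-d-\sum_kn_k}$. By Chebyshev's inequality, the frequencies with $|\sum_kn_k-d|>s\sqrt d$ carry at most $2/s^2$ in total. Each remaining frequency carries between $2^{-2d-s\sqrt d}$ and $2^{-2d+s\sqrt d}$. Both claims follow. $\square$

*Proof of Theorem T3.* We may assume that $d$ is large. Note that $|e_N(H_d)-e_N(\tilde H_d)|\le1/d$.

Suppose that $r$ blocks achieve the error $\varepsilon$. Theorem T1, applied to $\tilde H_d$ with $\eta=1/d$, gives $e_{qr}(H_d)\le\varepsilon+3/d$. Lemma L3 with $s^2=4/(1-\varepsilon^2)$ then gives $qr\ge2^{2d-O(\sqrt d)}$. Since $q$ is polynomial in $d$, the lower bound follows.

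Conversely, Lemma L3 gives $N=2^{2d+O(\sqrt d)}$ with $e_N(H_d)\le\varepsilon/2$. By equation (5), applied to $\tilde H_d$, it suffices to use $q'N$ cavity copies. Here $q'=2^{O(\sqrt d)}$, and each copy is a block of order 2. $\square$

## S4. Phase-encoded copies in series and in parallel

### S4.1. The separation theorem

A *phase block with dynamic range $W$* is a function

$$\Phi(e^{ia_1x_1},\dots,e^{ia_dx_d}),\qquad\mathbf a\in\mathbb R^d,\quad\Phi=g(P/Q).$$

Here $g$ is continuous, and $P$ and $Q$ are polynomials of degree at most 2 in each variable. On the closed unit polydisc, we require that $Q\ne0$, that $|\Phi|\le W$, and that $|\Phi(\mathbf z)-\Phi(\mathbf z')|\le W\max_k|z_k-z_k'|$.

**Theorem T4.** *There is an absolute constant $C_2$ with the following property. Let $L\ge d\ge C_2$ and $D_1\ge C_2dL$ be integers, and let $D_2\ge D_1^{C_2}$ be a multiple of $D_1$. Let $F$ be given by equation (7). If a sum $f$ of $r$ phase blocks with dynamic range $2^L$ satisfies $\|F-f\|\le1/2$, then*

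$$r\ge\exp\!\big(d/(300\log_2^2d)\big).$$

**Remark R3.** The theorem covers the output field of the architecture simulated in ref. [1], with all parameters trainable. There, one copy has $\Phi=\rho\,\mathbf e^{\rm T}(\mathbb 1-\rho\mathbf Z\mathbf S\mathbf Z)^{-1}\mathbf E^{\rm in}$, with the biases absorbed into $\mathbf S$. The resolvent identity shows that $W=2\sqrt d\,\|\mathbf E^{\rm in}\|_2/(1-|\rho|)^2$ suffices.

Large scale factors prevent a direct use of Theorem T1. We remove the blocks that have many of them with a random filter, in the spirit of random restrictions in circuit complexity. The remaining blocks have few shifted derivatives.

### S4.2. Proof of Theorem T4

Suppose that $r$ is below the stated bound, so that in particular $r\le2^L$. All $o(1)$ terms refer to $d\to\infty$ and are uniform in the other parameters. Put $\theta=1/(6\log_2d)$. We call a coordinate of a block *fast* if $|a_k|\ge2D_1$, and *slow* otherwise. A block is *fast* if it has more than $\theta d$ fast coordinates.

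**Step 1: a filter in one variable.** We have $F(\mathbf x)=\prod_k\varphi(x_k)$, where

$$\varphi(t)=B(e^{iD_1t})B(e^{iD_2t})=\sum_{\xi\in D_1\mathbb N_0}\hat\varphi_\xi\,e^{i\xi t}.$$

Since $|\varphi|=1$, the numbers $|\hat\varphi_\xi|^2$ form a probability distribution. Moreover,

$$|\hat\varphi_{D_1}|^2=|\beta_1\beta_0|^2=\tfrac18,\qquad\sum_\xi|\hat\varphi_\xi|\le\Big(\sum_n|\beta_n|\Big)^2=(1+\sqrt2)^2<6.$$

Let $J=10L$. Let $p$ be the density of a sum of independent uniform random variables, $J$ of them on $[0,2\pi/D_1]$ and one on $[0,2\pi(1-J/D_1)]$. It is supported in $[0,2\pi]$ and satisfies $2\pi p\le(1-J/D_1)^{-1}$. Its transform $\hat p(\xi)=\int p\,e^{i\xi t}dt$ vanishes at the nonzero multiples of $D_1$ and obeys $|\hat p(\xi)|\le(D_1/(\pi|\xi|))^J$.

For $\hat\varphi_\xi\ne0$, define

$$\mathcal F_\xi u=\hat\varphi_\xi^{-1}\int u(t)\,p(t)\,e^{-i\xi t}\,dt.$$

Then $\mathcal F_\xi\varphi=1$. If $\xi$ is drawn with probability $|\hat\varphi_\xi|^2$, Parseval's identity gives

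$$\mathbb E\,|\mathcal F_\xi u|^2\le\|2\pi p\,u\|^2\le(1-J/D_1)^{-2}\|u\|^2.\tag{S7}$$

Now let $u$ be continuous with period $2\pi/|a|$, where $|a|\ge2D_1$. Its frequencies $na$ satisfy $|na-D_1|\ge\max(1,|n|)D_1$. Expanding $u$ in its Fourier series, we find

$$\Big|\int u\,p\,e^{-iD_1t}dt\Big|\le\sup|u|\sum_{n\in\mathbb Z}|\hat p(na-D_1)|\le5\pi^{-J}\sup|u|.\tag{S8}$$

**Step 2: removing the fast blocks.** Form a set $I$ by including each coordinate independently with probability $\theta$. For $k\in I$, draw independent frequencies $\xi_k$ as above. Let $\mathcal F$ apply $\mathcal F_{\xi_k}$ in each variable $x_k$ with $k\in I$. Its output is a function of the remaining $d'=d-|I|$ variables $\mathbf x'$. We consider four events.

1. $|I|\le2\theta d$. This fails with probability $o(1)$, by Chebyshev's inequality.
2. $\prod_{k\in I}|\hat\varphi_{\xi_k}|^{-1}\le8^d$. The product has mean at most $6^d$, so this fails with probability $o(1)$.
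3. Every fast block has a fast coordinate $k\in I$ with $\xi_k=D_1$. This fails with probability at most $r(1-\theta/8)^{\theta d}\le r\exp(-d/(288\log_2^2d))=o(1)$.
4. $\|\mathcal F(F-f)\|\le0.6$. By (S7) in each filtered variable, the square of this norm has mean at most $\frac14(1-J/D_1)^{-2d}\le0.26$ for large $C_2$. This event therefore fails with probability at most $0.26/0.36<0.73$.

We fix an outcome in which all four events occur. By event 2, $\mathcal F$ increases supremum norms by a factor of at most $8^d$. By events 2 and 3 and (S8), the filtered fast blocks sum to at most $5r\,8^d\,2^L\pi^{-J}=o(1)$. We discard them. The remaining blocks $f_j$ satisfy

$$\Big\|H_{d'}(D_1\mathbf x')\,H_{d'}(D_2\mathbf x')-\sum_j\mathcal Ff_j\Big\|\le0.6+o(1).\tag{S9}$$

**Step 3: replacing slow phases by polynomials.** Let $R_0=100D_1$ and $|a|\le2D_1$. Take the Taylor polynomial of $e^{iat}$ of degree $R_0$ and divide it by $1+2^{-R_0}$. By (S6), the resulting polynomial $\zeta_a$ satisfies

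$$|\zeta_a(t)|\le1,\qquad|\zeta_a(t)-e^{iat}|\le2^{1-R_0}\qquad(0\le t\le2\pi).$$

Multiply the function in (S9) by $\prod_{k\notin I}B(e^{-iD_1x_k})$. This factor has modulus one and cancels $H_{d'}(D_1\mathbf x')$. In each term of the sum, replace $e^{-iD_1x_k}$ in this factor by $\zeta_{-D_1}(x_k)$. Also replace $e^{ia_kx_k}$ by $\zeta_{a_k}(x_k)$ for every slow coordinate $k\notin I$ of the block.

On the unit disc, $|B|\le1$ and $|B'|\le6$. The replacements therefore cost at most $r\,8^d\,2^L(1+6d)\,2^{1-R_0}=o(1)$. We obtain functions $\tilde f_j$ with

$$\Big\|H_{d'}(D_2\mathbf x')-\sum_j\mathcal F\tilde f_j\Big\|\le0.6+o(1).\tag{S10}$$

Each $\tilde f_j$ is a continuous function of two signals: the modified $P/Q$, and $\prod_{k\notin I}B(\zeta_{-D_1}(x_k))$. Over a common denominator, which has no zero, they have degree at most $R=3R_0$ in each component of $\mathbf x'$. Their coefficients have degree at most 2 in each exponential that was not replaced. There are at most $b=|I|+\theta d\le3\theta d$ such exponentials. As in Section S1.4, we may take the outer functions to be smooth.

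**Step 4: counting.** We now work in dimension $d'$, with $m=2$, $\kappa=\lceil3\log_2d'\rceil$, and $\ell=4RKd'^2$. For large $d$ we have $8d'K+1\le d^2$, so that

$$(8d'K+1)^b\le d^{6\theta d}=2^d.$$

The filter commutes with differentiation in $\mathbf x'$ and with multiplication by polynomials in $\mathbf x'$. Hence $\mathcal V(\mathcal F\tilde f_j)=\mathcal F\,\mathcal V(\tilde f_j)$, and Lemma L1(b) gives

$$\dim\mathcal V\Big(\sum_j\mathcal F\tilde f_j\Big)\le N\ell^{d'},\qquad N=rq\,2^d=2^{d+o(d)}.$$

Since $d'=d-o(d)$, Lemma L3 with $s=d^{1/4}$ shows that $e_N(\tilde H_{d'})\ge1-o(1)$.

The numbers $d'$, $\ell$ and $\kappa$ are bounded by a fixed power of $D_1$. For large $C_2$, Proposition P1 therefore applies to $\tilde H_{d'}$ with $D=D_2$ and $\eta=1/10$. Since $\|H_{d'}-\tilde H_{d'}\|=o(1)$, it shows that the left side of (S10) is at least $0.9-o(1)$. This is a contradiction for large $d$. $\square$
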